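# The Bright-Light Limit of Total Variation Denoising with Iterated Conditional Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson TV-ICE denoiser was designed as a fast substitute for the Total Variation posterior mean (TV-LSE). We ask what it computes when the exposure $N$ grows. On a fixed grid, with a fixed regularization weight and a positive scene, TV-LSE divided by $N$ tends to the maximum a posteriori estimate (TV-MAP). We prove that TV-ICE divided by $N$ also converges, but to a new estimator. This estimator exhibits staircasing and minimizes no Poisson energy whose regularizer is invariant under addition of constants. For almost every scene, the two limits agree if and only if TV-MAP has no plateau of three or more pixels. For periodic stripes with a continuous profile and a rational direction, on large grids with a weight proportional to the side length, we identify the discrepancy exactly. TV-ICE then acts as TV-MAP with its weight multiplied by an explicit factor. This factor always exceeds 1, and is about 1.18 along the axes and 1.65 along the diagonals. No anisotropic Total Variation reproduces these values.

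**Keywords:** Poisson noise; total variation; iterated conditional expectation; posterior mean; zero-temperature limit; staircasing; monotone scheme.

## 1 Introduction

Total Variation (TV) denoising [1] creates flat regions, and these persist under perturbations of the data [2]. Louchet and Moisan showed that this staircasing disappears when the maximizer of the posterior density (TV-MAP) is replaced with its mean (TV-LSE) [3]. As the mean is costly to compute, they later introduced TV-ICE, in which each pixel is repeatedly replaced with its conditional expectation given the others [4]. Abergel, Louchet, Moisan and Zeng extended TV-ICE to Poisson noise [5]. They studied the convergence of the iteration, proved a no-staircasing property, and left the comparison with TV-LSE open.

The Poisson model offers a natural way to make this comparison. Its energy is homogeneous, so a longer exposure amounts to a lower temperature of the posterior distribution. TV-LSE then approaches TV-MAP, as posterior means do at low temperature (see [3, 6] for Gaussian noise). A conditional mean, however, approaches a conditional minimizer, so TV-ICE degenerates into coordinate descent [7]. Since TV is not smooth, coordinate descent has many fixed points. *Does TV-ICE select one of them in bright light, and is it TV-MAP?*

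To our knowledge this question has not been studied, although zero-temperature limits of other local algorithms have been considered for discrete graphical models [8]. It resembles a vanishing discount problem for a monotone operator [9], and such problems need not have a limit [10].

In the present work, we answer it for positive scenes. In Section 2, we show that the limit exists, characterize it, bound the convergence rate, and prove that staircasing returns. In Section 3, we determine, for almost every scene, when TV-ICE and TV-LSE have the same limit. When they do not, they differ by an amount of order $N$, whereas the photon noise has order $\sqrt N$. In Section 4, we compute the effective regularization weight of TV-ICE on large periodic stripes. That section borrows the comparison method for monotone schemes [11], and is close in spirit to the theory of singular diffusions [12] and to PDE limits of local filters [13].

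## 2 The bright limit of Poisson TV-ICE

### 2.1 Definition

Let $\Omega$ be a connected simple graph with $n\ge2$ pixels and degrees at most 4, and let $\mathcal N_x$ be the set of neighbors of $x$. This covers periodic and rectangular grids. In the latter case, the mirrored copy of a boundary pixel adds nothing to TV and is not counted as a neighbor.

We write $Du(x,y)=u(y)-u(x)$ on oriented edges, and $q_x=(q(x,y))_{y\in\mathcal N_x}$ for any function $q$ on oriented edges. An edge is *flat* if $Du$ vanishes on it, and a *plateau* is a connected component of the graph of flat edges. The maximum norm is written $\|\cdot\|$. The letter $C$ denotes absolute constants, which may change from line to line.

Given $\lambda>0$ and counts $v\in\mathbb R_+^\Omega$, the posterior density on positive images is proportional to $e^{-E_v}$, where

$$E_v(u)=\sum_x\big(u(x)-v(x)\log u(x)\big)+\frac\lambda2\sum_x\sum_{y\in\mathcal N_x}|Du(x,y)| .$$

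Its maximizer is $\hat u_{\rm MAP}(v)$ and its mean is $\hat u_{\rm LSE}(v)$. The image $\hat u_{\rm ICE}(v)$ of [5] solves

$$u(x)=\frac{\int_0^\infty s^{v(x)+1}e^{-s-\lambda\sum_{y\in\mathcal N_x}|s-u(y)|}\,ds}{\int_0^\infty s^{v(x)}e^{-s-\lambda\sum_{y\in\mathcal N_x}|s-u(y)|}\,ds},\qquad x\in\Omega. \tag{1}$$

We use no other property of $\hat u_{\rm ICE}$.

Let $f\in(0,\infty)^\Omega$ be a scene. Poisson counts $v_N$ with mean $Nf$ satisfy $v_N/N\to f$ almost surely. Since $E_v(Nu)=NE_{v/N}(u)+\text{const}$, and $E_f$ is coercive and strictly convex, Laplace's method gives

$$\lim \hat u_{\rm LSE}(v_N)/N=\lim \hat u_{\rm MAP}(v_N)/N=\hat u_{\rm MAP}(f)\quad\text{whenever } v_N/N\to f. \tag{2}$$

The limit of TV-ICE is governed by the following function.

**Definition 1 (force).** *For $a\in\mathbb R^d$, $1\le d\le4$, let $H(a)$ be the number $h\in(-d,d)$ for which the density on $\mathbb R$ proportional to $e^{-hs-\sum_i|s-a_i|}$ has mean zero. For the empty list, set $H=0$.*

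The mean decreases strictly from $+\infty$ to $-\infty$ as $h$ runs over $(-d,d)$, so $H$ is well defined. It is odd and symmetric in its arguments. The mean of the density proportional to $e^{-hs-d|s-t|}$ is $t-2h/(d^2-h^2)$, so

$$H(t,\dots,t)=\big(\sqrt{1+d^2t^2}-1\big)/t . \tag{3}$$

We shall use a classical envelope bound (see, e.g., [14]): every log-concave density $\rho$ on $\mathbb R$ with mean zero and variance $\sigma^2$ satisfies

$$\rho(s)\le C\sigma^{-1}e^{-|s|/(C\sigma)} . \tag{4}$$

**Lemma 1.** *The function $H$ is $\mathcal C^1$, and*

$$0<\partial_iH(a)\le C/(1+a_i^2). \tag{5}$$

*It extends continuously to $[-\infty,\infty]^d$, with $H(a,\pm\infty)=H(a)\pm1$. It is real-analytic wherever the $a_i$ are finite and distinct.*

*Proof.* Let $\rho$ be the centered density of Definition 1, and $\sigma^2$ its variance. By the implicit function theorem, $H$ is $\mathcal C^1$ and

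$$\sigma^2\partial_iH=\int s\,\mathrm{sign}(s-a_i)\rho(s)\,ds=2\int_{a_i}^\infty s\rho(s)\,ds=-2\int_{-\infty}^{a_i}s\rho(s)\,ds>0. \tag{6}$$

The slope of the concave function $\log\rho$ drops by at least 2 at $a_i$. Hence $\rho(s)\le\rho(a_i)e^{-|s-a_i|}$ on at least one side of $a_i$, and (6) is at most $2(1+|a_i|)\rho(a_i)$. As $\log\rho$ is 8-Lipschitz, we have $\rho\le4$, so $\sigma\ge1/C$. Now (4) gives

$$\partial_iH\le C(1+|a_i|)/(\sigma+|a_i|)^3\le C/(1+a_i^2).$$

Thus $H$ is Lipschitz in the variables $\arctan a_i$, and extends continuously.

As $t\to+\infty$, $e^{t-|s-t|}$ increases to $e^s$. For finite nonempty $a$, the mean associated with $(a,t)$ and $h$ therefore tends to the mean associated with $a$ and $h-1$, when the latter is defined. These means decrease strictly in $h$, so $H(a,t)\to H(a)+1$. The other cases follow from (3), oddness and continuity.

Finally, if the $a_i$ are distinct, splitting the integrals at these points shows that the mean is analytic in $(h,a)$. $\square$

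Let $Q$ be the closure of $\{Dw: w\in\mathbb R^\Omega\}$ among functions on oriented edges with values in $[-\infty,\infty]$. It is compact, and its elements are antisymmetric.

**Definition 2.** *Let $\beta\in(0,\infty]$. A $\beta$-solution with data $f$ is a pair $(u,q)\in(0,\infty)^\Omega\times Q$ such that $q\ge\beta Du$ on every oriented edge where $Du>0$, and*

$$1-f(x)/u(x)=\lambda H(q_x),\qquad x\in\Omega. \tag{7}$$

For $\beta=\infty$, the field $q$ is infinite across the jumps of $u$, and records a microscopic relief inside its plateaus.

### 2.2 Convergence

**Theorem 1.** *For every positive $f$ there is an $\infty$-solution $(u,q)$, and $u=:\hat u_\infty(f)$ is unique. If $0<f_-\le f\le f_+$, there is a constant $C_1$, depending only on $f_-$ and $f_+$, such that*

$$\big\|\hat u_{\rm ICE}(v)/N-\hat u_\infty(f)\big\|\le C_1\Big(\|v/N-f\|+\sqrt{n/N}\Big)$$

*for all $\lambda>0$, all $N\ge C_1$ and all $v$ with $\|v/N-f\|\le f_-/4$.*

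The proof rests on two lemmas. The first shows that TV-ICE obeys (7) up to an error of the size of the photon noise, uniformly in $\lambda$ and in the neighboring values.

**Lemma 2.** *Let $p\ge0$ and $b\in\mathbb R^d$, and let $m$ be the mean of the density on $(0,\infty)$ proportional to $s^pe^{-s-\lambda\sum_i|s-b_i|}$. Then, with $a_i=\lambda(b_i-m)$,*

$$|m-p-\lambda mH(a)|\le C\sqrt{p+1}.$$

*Proof.* For $t\in[0,p]$, choose $\mu(t)>-\lambda d$ so that a variable $S>0$ with density proportional to $s^te^{-V(s)}$, where $V(s)=\mu(t)s+\lambda\sum_i|s-b_i|$, has mean $m$. Then $\mu(p)=1$. Put $Z=S/m-1$ and $\sigma^2=\mathbb E Z^2$.

Integration by parts gives $\mathbb E[SV'(S)]=t+1$ and $\mathbb E[S^2V'(S)]=(t+2)m$. As $V'$ is nondecreasing, $S$ and $V'(S)$ have nonnegative covariance under the law of $S$ reweighted by $S/m$. This reads $(t+2)m^2\ge(t+1)\mathbb E S^2$, that is, $\sigma^2\le1/(t+1)$.

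Implicit differentiation gives $\mu'=\mathrm{cov}(S,\log S)/\mathrm{Var}\,S$, so

$$m\mu'(t)-1=\sigma^{-2}\,\mathbb E\big[Z(\log(1+Z)-Z)\big].$$

On $\{Z\ge-1/2\}$ the integrand is bounded in absolute value by $|Z|^3$, and $\mathbb E|Z|^3\le C\sigma^3$ by (4). On $(-1,-1/2)$ the logarithm is integrable, and the density of $Z$ is at most $C\sigma^3$, again by (4). Hence $|m\mu'(t)-1|\le C/\sqrt{t+1}$, and

$$|m-m\mu(0)-p|\le C\sqrt{p+1}. \tag{8}$$

It remains to estimate $\mu(0)$. For $r>0$, let $h(r)$ be the value of $h$ that centers the density $\rho_r$ proportional to $e^{-hs-\sum_i|s-a_i|}$ on $[-r,\infty)$. A change of variable gives $\mu(0)=\lambda h(\lambda m)$. If $\sigma_r^2$ is the variance of $\rho_r$, then $h'(r)=-r\rho_r(-r)/\sigma_r^2$, so $|h'(r)|\le C/r^2$ by (4). Moreover $h(r)\to H(a)$ as $r\to\infty$, because the truncated means converge to the full mean for each $|h|<d$. Thus $|h(r)-H(a)|\le C/r$, and $|m\mu(0)-\lambda mH(a)|\le C$. With (8), this proves the lemma. $\square$

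In particular, if $m\ge\max_i b_i$ then $H(a)\le0$, so $m\le p+C\sqrt{p+1}$. The right-hand side of (1) thus preserves large cubes $[0,c]^\Omega$, and Brouwer's theorem shows that (1) has a solution on every graph considered here.

Lemma 2 also shows that $u=\hat u_{\rm ICE}(v)/N$ satisfies

$$1-\frac{g(x)}{u(x)}=\lambda H\big(\beta(Du)_x\big),\qquad\beta=N\lambda,\qquad |g-v/N|\le\frac{C\sqrt{v+1}}N, \tag{9}$$

for some image $g$. So $(u,\beta Du)$ is a $\beta$-solution with data $g$.

**Lemma 3.** *Let $(u,q)$ and $(u',q')$ be $\beta$-solutions with data $f$ and $f'$ taking values in $[f_-,f_+]\subset(0,\infty)$. Then $f_-\le u\le f_+$, and*

$$\|u-u'\|\le C_2\big(\|f-f'\|+\sqrt{\lambda n/\beta}\big),$$

*where $C_2$ depends only on $f_-$ and $f_+$.*

*Proof.* We start with an observation. For any $q,q'\in Q$, every nonempty set $A\subset\Omega$ contains a pixel $x$ such that

$$q(x,y)\le q'(x,y)\quad\text{for all } y\in\mathcal N_x\cap A. \tag{10}$$

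Indeed, write $q=\lim Dw_k$ and $q'=\lim Dw'_k$, and take a pixel that maximizes $w_k-w_k'$ on $A$ for infinitely many $k$.

Apply this with $0$ in place of $q'$, and with $A$ the set where $u$ is maximal. We get $q_x\le0$, so $u(x)\le f(x)$ by (7). The lower bound on $u$ is symmetric.

Now suppose $\delta=\max(u-u')>0$. An $\infty$-solution is a $\beta$-solution for all $\beta$, so we may assume $\beta<\infty$. Since $u-u'$ takes at most $n$ values, there is a nonempty set $A$ on which $u-u'\ge\delta/2$, and such that $Du-Du'\le-\delta/(2n)$ on every edge leaving $A$.

On such an edge, either $Du\le-\delta/(4n)$ or $Du'\ge\delta/(4n)$. Hence $q\le-R$ or $q'\ge R$, where $R=\beta\delta/(4n)$. In both cases $\arctan q\le\arctan q'+1/R$. At the pixel $x\in A$ given by (10), Equation (5) then yields $H(q_x)-H(q'_x)\le C/R$. By (7),

$$\frac{f_-\delta}{2f_+^2}-\frac{\|f-f'\|}{f_-}\le\frac{f'(x)}{u'(x)}-\frac{f(x)}{u(x)}\le\frac{C\lambda n}{\beta\delta}.$$

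This bounds $\delta$ as claimed. Exchanging the two solutions finishes the proof. $\square$

*Proof (of Theorem 1).* The bounds on $u$ in Lemma 3, the compactness of $Q$ and the continuity of $H$ give the following property.

> **(S)** If $(u_k,q_k)$ are $\beta_k$-solutions with data $f_k\to f>0$, and $\beta_k\to\infty$ (possibly $\beta_k=\infty$), then a subsequence converges to an $\infty$-solution with data $f$.

Applying (S) to (9) with $v=Nf$ proves existence. Lemma 3 with $\beta=\infty$ proves that $u$ is unique and depends continuously on $f$. For large $N$, the data $g$ in (9) lie in $[f_-/2,2f_+]$, and Lemma 3 with $\beta=N\lambda$ gives the error bound. $\square$

### 2.3 Staircasing for the bright limit

It is proved in [5] that TV-ICE creates no extended region that is exactly constant unless the data force it. The next result shows that it creates regions whose oscillation stays bounded while the counts vary by amounts of order $N$. It is the analog of Nikolova's stability property for TV-MAP [2].

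**Theorem 2.** *Fix $\lambda>0$. There is an open set $\mathcal G\subset(0,\infty)^\Omega$, whose complement has measure zero, with the following properties.*

1. *The plateaus of $\hat u_\infty(f)$ are locally constant as $f$ varies in $\mathcal G$.*
2. *If $v_N/N\to f\in\mathcal G$, the oscillation of $\hat u_{\rm ICE}(v_N)$ on each plateau of $\hat u_\infty(f)$ is bounded in $N$.*
3. *Every positive constant image lies in $\mathcal G$ and is its own bright limit. If $\lambda<1/4$, every positive image equals $\hat u_\infty(f)$ for some $f\in\mathcal G$.*

For $\lambda<1/4$, every plateau pattern therefore occurs for an open set of scenes.

*Proof.* Let $\mathcal G$ be the set of $f$ such that, in every $\infty$-solution $(u,q)$ with data $f$, the field $q$ is finite on all flat edges of $u$. By (S), its complement is closed.

Let $f_k\to f\in\mathcal G$. Jumps persist by continuity. If a flat edge of $\hat u_\infty(f)$ were a jump for infinitely many $f_k$, then (S) would give a solution with $q$ infinite on that edge. This proves 1. The same argument, applied to $q_N=\lambda D\hat u_{\rm ICE}(v_N)$, proves 2.

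To bound the complement of $\mathcal G$, take an $\infty$-solution, and call *cells* the connected components of the graph of edges where $q$ is finite. On a cell $P$, the image $u$ has a constant value $c_P$, and $q=Dw$ for a finite $w$ that we normalize to vanish at one pixel of $P$. By Lemma 1, for $x\in P$,

$$f(x)=c_P\Big(1-\lambda\sum_{y\in\mathcal N_x\setminus P}\mathrm{sign}\,q(x,y)-\lambda H\big((Dw(x,y))_{y\in\mathcal N_x\cap P}\big)\Big). \tag{11}$$

There are finitely many choices of cells and signs. For each choice, (11) expresses $f$ as a $\mathcal C^1$ function of exactly $n$ real parameters $(c,w)$, and such a function maps null sets to null sets. If $f\notin\mathcal G$, it has a representation in which two distinct cells have the same level $c_P$. Hence these $f$ form a null set.

For 3, let $u$ be a positive image, $q^0=\lim_k kDu$ and $f(x)=u(x)(1-\lambda H(q^0_x))$. If $u$ is constant or $\lambda<1/4$, then $f>0$ and $\hat u_\infty(f)=u$. Let $(u,q)$ be any solution with these data, with $q=\lim Dw_k$, and let $P$ be a plateau of $u$. Along a subsequence, $w_k-\max_Pw_k$ tends on $P$ to some $w\in[-\infty,0]^P$ that vanishes somewhere.

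If $w(x)=0$, the equality $H(q_x)=H(q_x^0)$ reduces to $H((w(y))_{y\in\mathcal N_x\cap P})=0$. By strict monotonicity, $w$ vanishes on $\mathcal N_x\cap P$. As $P$ is connected, $w=0$ on $P$. Thus $q=q^0$ and $f\in\mathcal G$. $\square$

## 3 Comparison with TV-MAP and TV-LSE

### 3.1 When the limits agree

**Theorem 3.** *Fix $\lambda>0$.*

1. *If $f>0$ and all plateaus of $\hat u_{\rm MAP}(f)$ have at most two pixels, then $\hat u_\infty(f)=\hat u_{\rm MAP}(f)$.*
2. *For almost every $f>0$, the converse holds.*
3. *If $n\ge3$, then for almost every $f$ in a neighborhood of the positive constant images, $\hat u_\infty(f)$ is a constant different from the average of $f$.*

By (2), for almost every scene whose TV-MAP estimate has a plateau of three or more pixels, $\|\hat u_{\rm ICE}(v_N)-\hat u_{\rm LSE}(v_N)\|/N$ has a positive limit.

Assertion 3 shows that changing the regularizer cannot remove the discrepancy. Indeed, if $J$ is invariant under addition of constants, a constant minimizer of $\sum_x(u-f\log u)+J(u)$ must equal the average of $f$.

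The key point is that the forces inside a plateau do not cancel.

**Lemma 4.** *Let $P\subset\Omega$ be connected, with $|P|\ge3$. Then*

$$\Sigma_P(w)=\sum_{x\in P}H\big((Dw(x,y))_{y\in\mathcal N_x\cap P}\big)\neq0\quad\text{for almost every } w\in\mathbb R^P.$$

*Proof.* By Lemma 1, $\Sigma_P$ is analytic on each open convex cone defined by a strict ordering of the values of $w$. By continuity, it suffices to find a point in the closure of each cone where $\Sigma_P\ne0$.

Let $x_0$ be the lowest pixel in the ordering. Take $w(x_0)=-t$, with $t>0$, and $w=0$ elsewhere. Let $d$ be the number of neighbors of $x_0$ in $P$, and $\ell$ the number of these that have no other neighbor in $P$. By (3), as $t\to\infty$, the pixel $x_0$ contributes $d-1/t+1/(2dt^2)+O(t^{-4})$. Each of the $\ell$ special neighbors contributes $-1+1/t-1/(2t^2)+O(t^{-4})$.

Any other neighbor contributes $-H(t,0,\dots,0)$, with $k\ge1$ zeros. Write $H(t,0,\dots,0)=1-\eta$, so that $\eta\downarrow0$ by Lemma 1. The centering condition is $\int se^{\eta s-k|s|-2(s-t)_+}ds=0$, which implies

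$$\frac{4k\eta}{(k^2-\eta^2)^2}=\int se^{\eta s-k|s|}ds\le\int_t^\infty se^{(\eta-k)s}ds=O(e^{-t/2}).$$

The remaining pixels contribute zero. Therefore

$$\Sigma_P(w)=\frac{\ell-1}t+\frac{1/d-\ell}{2t^2}+O(t^{-4}).$$

Both coefficients vanish only if $\ell=d=1$, which means $|P|=2$. $\square$

*Proof (of Theorem 3).* The image $u=\hat u_{\rm MAP}(f)$ is characterized by

$$1-f(x)/u(x)=\lambda\sum_{y\in\mathcal N_x}z(x,y) \tag{12}$$

for some antisymmetric $z$ with values in $[-1,1]$, equal to $\mathrm{sign}\,Du$ across jumps.

For 1, note that by (3) the one-variable function $H$ is an odd homeomorphism from $[-\infty,\infty]$ onto $[-1,1]$. Put $q=H^{-1}(z)$ on each edge. Since the flat edges are disjoint, $q$ is the limit of $D(k^2u+w_k)$ for suitable $w_k$ with $|w_k|\le k$. So $q\in Q$. Each $q_x$ has at most one finite entry, so Lemma 1 turns (12) into (7).

For 2, let $f\in\mathcal G$, so that cells and plateaus coincide. Suppose that $\hat u_\infty(f)=\hat u_{\rm MAP}(f)$ has a plateau $P$ with $|P|\ge3$. Sum (7) and (12) over $P$. The edges leaving $P$ contribute equally to both sums, and the inner edges cancel in the second. Hence $\Sigma_P(w)=0$. By Lemma 4 and the parametrization (11), such $f$ form a null set.

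For 3, Theorem 2 shows that near the constant images $\hat u_\infty(f)$ is a constant $c$, and $\Omega$ is a single cell. Summing (7) gives $n-\sum_xf(x)/c=\lambda\Sigma_\Omega(w)$. This is nonzero for almost every $f$, for the same reason. $\square$

### 3.2 An example

Let $\lambda<1/4$. Let $f$ equal $b$ on a $1\times3$ bar in the interior of a grid, and let $0<f<b(1-4\lambda)/(1+4\lambda)$ elsewhere. Both limits lie between $f/(1+4\lambda)$ and $f/(1-4\lambda)$. The bar thus stays above all other pixels, and its equations decouple from the rest.

We look for a plateau whose microscopic relief is higher by $t$ at the center. The force is $-2-H(t,t)$ at the center and $-3+H(t)$ at the ends. These must be equal, and (3) shows that $h=H(t,t)$ then solves $2h^2+h-2=0$. On the bar, we obtain

$$\frac{\hat u_{\rm ICE}(v_N)}N\to\frac b{1+\frac{7+\sqrt{17}}4\lambda},\qquad\frac{\hat u_{\rm LSE}(v_N)}N\to\frac b{1+\frac83\lambda}.$$

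## 4 The effective weight of TV-ICE on stripes

### 4.1 Convergence to a one-dimensional model

We now let the grid grow. For $\xi\ne0$ in $\mathbb R^2$, define

$$\psi(t)=\sum_{i=1}^2\xi_i^2\,\partial_iH(t\xi_1,t\xi_2,-t\xi_1,-t\xi_2),\qquad\Psi(t)=\int_0^t\psi,\qquad\tau(\xi)=\Psi(+\infty). \tag{13}$$

The function $\psi$ is even, continuous and positive, and $\psi(t)\le C/t^2$ by (5). So $\Psi$ is a $\mathcal C^1$ diffeomorphism from $\mathbb R$ onto $(-\tau,\tau)$.

Let $\phi$ be a positive continuous function on $\mathbb T=\mathbb R/\mathbb Z$. For $\gamma>0$, let $U_\gamma$ be the minimizer of the one-dimensional Poisson TV energy

$$\int_{\mathbb T}(U-\phi\log U)+\gamma\int_{\mathbb T}|dU| .$$

It exists, is unique, and lies between $\min\phi$ and $\max\phi$, by truncation, compactness in $BV$ and strict convexity.

**Theorem 4.** *Fix $\alpha>0$, $\xi\in\mathbb Z^2\setminus\{0\}$ and $\phi$ as above. On the periodic grid $(\mathbb Z/L\mathbb Z)^2$, let $\lambda=\alpha L$ and $f(x)=\phi(\xi\cdot x/L)$. Along any sequence with $L\to\infty$, $N\to\infty$ and $\|v/N-f\|\to0$, we have, uniformly in $x$,*

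$$\frac{\hat u_{\rm ICE}(v)(x)}N-U_{\alpha\tau(\xi)}\Big(\frac{\xi\cdot x}L\Big)\to0,\qquad\frac{\hat u_{\rm MAP}(v)(x)}N-U_{\alpha(|\xi_1|+|\xi_2|)}\Big(\frac{\xi\cdot x}L\Big)\to0 .$$

For Poisson counts with mean $Nf$, Chernoff's bound shows that the hypothesis, and hence the conclusion, holds in probability as soon as $N/\log L\to\infty$. By (2), TV-LSE has the second limit if $N\to\infty$ is taken before $L\to\infty$.

We first recall the usual optimality conditions. Write $\tau=\tau(\xi)$ and $U=U_{\alpha\tau}$. For every $\eta\in BV(\mathbb T)$, we have $\int(1-\phi/U)\eta+\alpha\tau\int|d\eta|\ge0$, with equality for $\eta=U$. Testing with constants and signed indicators of arcs gives a periodic Lipschitz function $z$ such that

$$\alpha z'=1-\phi/U,\qquad|z|\le\tau,\qquad z\,dU=\tau|dU| . \tag{14}$$

At an upward jump $y$ of $U$, the function $z$ would be maximal. This forces $U(y^-)\ge\phi(y)\ge U(y^+)$, a contradiction. Downward jumps are excluded likewise. So $U$ is continuous and $z$ is $\mathcal C^1$.

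From now on, periodic functions are lifted to $\mathbb R$ or $\mathbb Z^2$.

**Lemma 5.** *Let $I$ be a connected component of $\{U<c\}$, and let $\varepsilon>0$. There is a nonnegative $W\in\mathcal C^2(I)$, periodic if $I=\mathbb R$, with the following property. Set $W=+\infty$ outside $I$ and $w_L(x)=LW(\xi\cdot x/L)$. Then, for all large $L$,*

$$L\,H\big((Dw_L)_x\big)\le z'(\xi\cdot x/L)+\varepsilon\quad\text{whenever }\xi\cdot x/L\in I. \tag{15}$$

*Proof.* For any $W\in\mathcal C^2(I)$, we have

$$Dw_L(x,x\pm e_i)=\pm\xi_iW'+\xi_i^2W''/(2L)+o(1/L),$$

uniformly on compact subsets of $I$. Since $H$ is odd and symmetric, it vanishes at $(t\xi,-t\xi)$, and $\partial_iH=\partial_{i+2}H$ there. Hence, on compact subsets,

$$L\,H\big((Dw_L)_x\big)=\psi(W')W''+o(1)=(\Psi(W'))'+o(1). \tag{16}$$

We shall therefore take $W'=\Psi^{-1}(\zeta)$, where $\zeta$ is $\mathcal C^1$, $|\zeta|<\tau$ and $|\zeta'-z'|\le\varepsilon/2$.

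*Case $I=\mathbb R$.* Let $\zeta_1=\vartheta\circ z$, where $\vartheta$ is smooth, $0\le\vartheta'\le1$, $\vartheta'=0$ within distance $r$ of $\{\min z,\max z\}$, and $\vartheta'=1$ beyond distance $2r$. As $z'$ vanishes where $z$ is extremal, $\zeta_1'\to z'$ uniformly as $r\to0$. The oscillation of $\zeta_1$ is less than $2\tau$, and each of its extreme values is attained on a nondegenerate interval.

Consequently, as $k$ runs over the open interval where $\|\zeta_1+k\|<\tau$, the integral $\int_0^1\Psi^{-1}(\zeta_1+k)$ runs continuously from $-\infty$ to $+\infty$. Choose $k$ so that it vanishes, and put $\zeta=\zeta_1+k$. Then $W$ is periodic, and (16) gives (15).

*Case $I=(y_0,y_1)$.* We have $U=c$ at both ends and $U<c$ inside. So the positive part of $dU$ charges every left neighborhood of $y_1$, and the negative part charges every right neighborhood of $y_0$. By (14), $z(y_1)=\tau$ and $z(y_0)=-\tau$. In particular $z'$ vanishes at both ends.

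Fix a smooth $W_0$ on $I$ equal to $-\log\mathrm{dist}(\cdot,\partial I)$ near the ends, and let $\zeta_0=\Psi(KW_0')$ with $K>0$. The function $\zeta_0$ has the same limits as $z$ at the ends. Near them, $|\zeta_0'|\le C/K$, because $\psi(t)\le C/t^2$.

Put $\zeta=(1-\chi)z+\chi\zeta_0$, where $\chi$ is smooth, $r\le\chi\le1$, $\chi=1$ within distance $r$ of the ends, $\chi=r$ beyond distance $2r$, and $|\chi'|\le2/r$. Then $|\zeta|<\tau$ on $I$, and

$$\zeta'-z'=\chi(\zeta_0'-z')+\chi'(\zeta_0-z).$$

Beyond distance $2r$ of the ends, this is $O(r)$ for fixed $K$. Within distance $2r$, it is at most $5\sup|\zeta_0'-z'|$ in absolute value, the supremum being taken over that region. So $\limsup_{r\to0}\|\zeta'-z'\|\le C/K$.

Taking $K$ large and then $r$ small, we obtain $\|\zeta'-z'\|\le\varepsilon/2$. We also obtain that, within distance $r$ of each end, $|z'|\le\varepsilon/2$ and $W=-K\log\mathrm{dist}(\cdot,\partial I)+\text{const}$. By (16), inequality (15) holds at distance at least $r/2$ from the ends.

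It remains to consider a point at distance $j/L<r/2$ from an end. If $k=|\xi_i|>0$, the two increments of $w_L$ in direction $i$ are $a_i^+$ and $-a_i^-$, where

$$a_i^+=KL\log\frac j{j-k}\quad(+\infty\text{ if } j\le k),\qquad a_i^-=KL\log\frac{j+k}j .$$

The inequality $t\le1/\log(1+1/t)\le t+1$ for $t>0$ gives $0\le1/a_i^--1/a_i^+\le2/(KL)$. If $\xi_i=0$, both increments vanish. Replacing each $a_i^+$ with $a_i^-$ would make $H$ vanish, so (5) yields $LH((Dw_L)_x)\le C/K$. For large $K$ this is at most $\varepsilon/2$, and (15) follows.

In both cases $W$ is bounded below, and we add a constant to make it nonnegative. $\square$

*Proof (of Theorem 4).* By (9), $u=\hat u_{\rm ICE}(v)/N$ satisfies

$$1-g/u=\alpha L\,H(\beta Du),\qquad\|g-f\|\to0,\qquad\beta/L\to\infty. \tag{17}$$

Fix $y_*\in\mathbb R$ and $\delta>0$. Put $c=U(y_*)+\delta$, and let $I$ be the component of $\{U<c\}$ containing $y_*$. Apply Lemma 5 with $\alpha\varepsilon<\delta\min\phi/(2c(c+\delta))$. We claim that eventually

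$$u\le c+\delta+w_L/\beta. \tag{18}$$

Suppose not. The function $\beta u-w_L$ takes finitely many values, so it has a maximum, at a pixel $x$ with $y=\xi\cdot x/L\in I$ and $u(x)>c+\delta$. There $\beta(Du)_x\le(Dw_L)_x$. By (17), (15) and (14),

$$1-\frac{g(x)}{c+\delta}\le\alpha z'(y)+\alpha\varepsilon\le1-\frac{\phi(y)}c+\alpha\varepsilon .$$

This is impossible once $\|g-f\|$ is small, which proves (18).

On a compact neighborhood of $y_*$ in $I$, we have $w_L/\beta\to0$ uniformly. Hence, eventually, $u(x)\le U(\xi\cdot x/L)+3\delta$ whenever $\xi\cdot x/L$ lies in some fixed neighborhood of $y_*$. Finitely many such neighborhoods cover $\mathbb T$, which gives the upper bound.

The proof of Lemma 5 uses only the regularity of $(U,z)$ and the last two relations in (14). It therefore applies to $(-U,-z)$. As $H$ is odd, the same comparison with $c=U(y_*)-\delta$ and small $\delta$ gives $u\ge c-\delta-w_L/\beta$, and hence the lower bound.

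Starting from (17), we have only used that $H$ is $\mathcal C^1$, odd and symmetric, and satisfies (5). These properties also hold for $H^0(a)=\frac2\pi\sum_i\arctan a_i$, for which (13) gives $\tau=|\xi_1|+|\xi_2|$. With $H^0$ and $g=v/N$, the equation in (17) is the Euler equation of $E_g$ with $|t|$ replaced by $\frac2\pi\int_0^t\arctan(\beta s)\,ds$. Its solution tends to $\hat u_{\rm MAP}(v)/N$ as $\beta\to\infty$. Choosing $\beta\ge L^2$ so that the two differ by at most $1/L$ proves the second assertion. $\square$

### 4.2 Explicit form of the effective weight

By (13), $\tau$ is positively homogeneous of degree one and invariant under the symmetries of the square. It is thus determined by the following formula.

**Proposition 1.** *For $0\le b\le1$,*

$$\tau(1,b)=\int_0^\infty\frac{1+2t+b^2\big(4(1+bt)e^{(1-b)t}-2t-3\big)}{\big(8+8bt+4b^2t^2+\frac43b^3t^3\big)e^{(1-b)t}-2t^2-6t-7}\,dt . \tag{19}$$

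*Moreover, $\tau(\xi)>|\xi_1|+|\xi_2|$ for every $\xi\neq0$, and $\tau(1,1)>\tau(1,0)+\tau(0,1)$.*

*Proof.* At $a=(t,tb,-t,-tb)$, the centered density is even. For $s=tr\ge0$ it is proportional to $e^{-2t\Phi(r)}$, where $\Phi(r)=(r-b)_++(r-1)_+$. Using (6) and replacing $2t$ with $t$, we get

$$\tau(1,b)=\int_0^\infty\frac{I_1+b^2I_b}{tM}\,dt,\qquad I_c=\int_c^\infty re^{-t\Phi(r)}dr,\qquad M=\int_0^\infty r^2e^{-t\Phi(r)}dr .$$

Splitting the integrals at $b$ and $1$ gives

$$4t^2I_1=(1+2t)e^{-(1-b)t},\qquad4t^2I_b=4(1+bt)-(3+2t)e^{-(1-b)t},$$

$$4t^3M=8+8bt+4b^2t^2+\tfrac43b^3t^3-(7+6t+2t^2)e^{-(1-b)t}.$$

This proves (19). In particular, with $\Delta(t)=8e^t-2t^2-6t-7$,

$$\tau(1,0)=\int_0^\infty\frac{1+2t}{\Delta(t)}\,dt,\qquad\frac{\tau(1,1)}2=\int_0^\infty\frac{1+2t}{1+2t+2t^2+\frac43t^3}\,dt . \tag{20}$$

The second denominator is the cubic Taylor polynomial of $\Delta$, and all Taylor coefficients of $\Delta$ are positive. Hence $\tau(1,1)>2\tau(1,0)$.

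For general $b$, the denominator in (19) is positive and at most $\Delta(t)$, since its first factor is at most $8e^{bt}$. Also $(1+bt)e^{(1-b)t}\ge1+t+(1-b^2)t^2/2$, so the numerator is at least $(1+b^2)(1+2t)+2b^2(1-b^2)t^2$. By the Cauchy–Schwarz inequality, with all integrals over $(0,\infty)$,

$$\int\frac{1+2t}\Delta\ge\frac{\big(\int(1+2t)e^{-3t/2}\big)^2}{\int(1+2t)\Delta e^{-3t}}=\frac{(14/9)^2}{19/9}>\frac87,\qquad\int\frac{t^2}\Delta\ge\frac{\big(\int t^2e^{-t}\big)^2}{\int t^2\Delta e^{-2t}}=\frac8{21}.$$

It follows that

$$21\big(\tau(1,b)-1-b\big)>3-21b+40b^2-16b^4=(4b-1)^2(1-b)\big(b+\tfrac32\big)+\tfrac12(26b^2-17b+3).$$

The last quadratic has negative discriminant, so the right-hand side is positive on $[0,1]$. $\square$

Quadrature of (20) gives $\tau(1,0)\approx1.18$ and $\tau(1,1)/2\approx1.65$; the proofs do not use these decimal values. In the regime of Theorem 4, TV-ICE thus regularizes about 18% more than TV-MAP across horizontal and vertical stripes, and about 65% more across diagonal ones.

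A nonconstant $U_\gamma$ determines $\gamma$, because $\gamma\int|dU_\gamma|=\int(\phi-U_\gamma)$. An anisotropic Total Variation $\alpha\int\nu(\nabla u)$, where $\nu$ is a norm, acts on stripes with the weight $\alpha\nu(\xi)$. Since $\tau$ violates the triangle inequality, no choice of $\nu$ reproduces TV-ICE on all stripes.

## 5 Conclusion

For positive scenes, Poisson TV-ICE has a bright-light limit, characterized by (7). This limit has stable plateaus, like TV-MAP. For almost every scene, however, it departs from the common limit of TV-MAP and TV-LSE as soon as TV-MAP has a plateau of three pixels. On large periodic stripes, the discrepancy is an explicit increase of the regularization weight, which depends on the direction.

These results are asymptotic. They do not contradict the visual similarity reported in [4], or the experiments of [5], where $\lambda$ is tuned to the noise level. They do show that TV-ICE is an estimator in its own right, and not a consistent approximation of TV-LSE. We have not treated scenes that vanish at some pixels, and the large-grid limit for general two-dimensional scenes remains open.
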